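# How Many Agents Need to Be Non Deterministic? Point Best Responses in Games with Few Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Roux's non deterministic equilibria let each agent keep a set of strategies instead of a single one. This paper asks how many agents have to use this freedom. It considers finite games with at most $k$ outcomes and partially ordered preferences. Suppose that each kept strategy must be a best response to some choice of kept strategies by the opponents. Then there is an equilibrium in which fewer than $4000k$ agents are non deterministic, whatever the numbers of agents and strategies. For every $k\ge2$, some game needs $k$ such agents. The same bounds hold if kept strategies must only avoid strict dominance. In contrast, two outcomes can force arbitrarily many agents to be non deterministic under weak dominance, and to randomise in every probabilistic Nash equilibrium. The upper bound combines a fixed point argument with a sampling result that has no logarithmic loss.

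## 1 Introduction

When a game has no pure Nash equilibrium, some agents have to give up playing a single strategy. In Nash's solution they draw their strategies at random. In the discrete solution of Le Roux [12], designed for games with abstract outcomes and ordinal preferences, they keep non-empty sets of strategies. Both existence results allow every agent to be non deterministic. Yet an equilibrium is meant to tell agents what to do, and it does so fully only for those who keep a single strategy. It is therefore natural to ask how few non deterministic agents an equilibrium can have. Abstract games suggest a parameter for the answer, since their outcomes are explicit objects that many profiles may share. For instance, a million agents may be choosing among three candidates through an arbitrary procedure.

Earlier work on simple equilibria mostly bounds the number of strategies per agent. Sampling gives approximate Nash equilibria with logarithmic supports [2,13], and constant supports are insufficient even in win-lose games [3,7]. Approximate equilibria in which nobody randomises exist when each agent has a small enough effect on the others' payoffs [5]. Here no such assumption is made, and best responses are exact. Two earlier ideas are close in spirit to this paper: few independent agents can be pivotal for a collective outcome [1], and the number of outcomes can bound the length of an elimination process [9]. To the author's knowledge, no bound on the number of non deterministic agents in terms of the number of outcomes was known.

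### 1.1 Contribution

The *width* of an equilibrium is the number of agents who keep at least two strategies. Four requirements on kept strategies, $BR^1$ to $BR^4$, are introduced in [12], and each conjunction of them defines a notion of equilibrium. This paper determines, up to a constant factor, the width that can be guaranteed for each of these notions. Games are finite, preferences are strict partial orders, and there are at most $k\geq 2$ outcomes.

| Requirement on a kept strategy | Least width, in the worst case |
|---|---|
| $BR^1$: not weakly dominated in the whole game | $0$ |
| $BR^2$: not weakly dominated against the kept strategies | unbounded, already for $k=2$ |
| $BR^3$: best response to some choice of kept strategies | between $k$ and $4000k$ |
| $BR^4$: not strictly dominated against the kept strategies | between $k$ and $4000k$ |

Every conjunction that involves $BR^2$ behaves like $BR^2$. This includes the conjunction of $BR^1$, $BR^2$ and $BR^3$, which is the main notion in [12]. Every other conjunction that involves $BR^3$ or $BR^4$ obeys the bounds $k$ and $4000k$.

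The main result is the upper bound, Theorem 18. In classical terms, $BR^3$-equilibria are the best response sets for point beliefs, and their union is the set of point rationalizable strategies [6]; see also [4,15]. The theorem thus gives a pure profile, together with a complete hierarchy of point beliefs that justifies it, in which all but $O(k)$ agents are assigned one and the same strategy throughout.

Two further results concern computation. The greatest $BR^3$-equilibrium, which is the one obtained by iterated elimination, removes strategies from at most $(k-1)k!$ agents. However, if $k$ and the number of strategies per agent are fixed, then a $BR^3$-equilibrium of bounded width can be found by inspecting a number of profiles that is linear in the number of agents.

### 1.2 Contents

Section 2 gives the definitions, and Section 3 proves the lower bounds. Section 4 proves two counting lemmas, which are the only places where the main proof uses the number of outcomes. Section 5 proves a sampling result that does not mention games. Section 6 proves the main theorem and discusses computation. Section 7 applies the theorem to multi strategic games.

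## 2 Abstract Strategic Games and Width

This section recalls the games and the equilibria of [12], and defines width.

**Definition 1 (Games).** A game consists of a finite non-empty set $\mathcal A$ of agents, finite non-empty sets $S_a$ of strategies, a function $P$ from $S=\prod_a S_a$ to a set of outcomes, and a strict partial order $\lhd_a$ on the outcomes for each agent $a$. The formula $o\lhd_a o'$ means that $a$ prefers $o'$.

Throughout the paper, there are at most $k$ outcomes. The sets $S_a$ are taken pairwise disjoint, so each strategy has one *owner*. A *context* for $a$ is an element $c$ of $\prod_{b\ne a}S_b$, and $c;s$ is the profile obtained by completing $c$ with $s\in S_a$. A profile or a context *lies in* a set of strategies if all its components belong to this set.

It is convenient to represent a product of strategy sets by the union of its factors.

**Definition 2 (Nd profiles and width).** A non deterministic (nd) profile is a set $\sigma$ of strategies such that every $\sigma_a=\sigma\cap S_a$ is non-empty. Its width is the number of agents $a$ with $|\sigma_a|\geq2$.

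Let $s,s'\in S_a$. Strategy $s$ is a *best response* to $c$ if no $s''\in S_a$ satisfies $P(c;s)\lhd_aP(c;s'')$. On a given set of contexts, $s'$ *strictly dominates* $s$ if $P(c;s)\lhd_aP(c;s')$ for every $c$ in the set. It *weakly dominates* $s$ if this holds for at least one $c$ in the set, and the two outcomes are equal for the remaining ones.

**Definition 3 (Equilibria).** For an nd profile $\sigma$, define four sets of strategies.

- $BR^1(\sigma)$ consists of those that are not weakly dominated on the set of all contexts.
- $BR^2(\sigma)$ consists of those that are not weakly dominated on the contexts lying in $\sigma$.
- $BR^3(\sigma)$ consists of the best responses to contexts lying in $\sigma$.
- $BR^4(\sigma)$ consists of those that are not strictly dominated on the contexts lying in $\sigma$.

Dominating strategies range over the whole of $S_a$. The nd profile $\sigma$ is a $BR^i$-equilibrium if $\sigma\subseteq BR^i(\sigma)$.

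Weak dominance is a strict partial order on each $S_a$, so there is a $BR^1$-equilibrium of width $0$. Every $BR^3$-equilibrium is a $BR^4$-equilibrium. For $i\ge2$, the $BR^i$-equilibria of width $0$ are the pure Nash equilibria.

## 3 Games That Need Much Non Determinism

This section proves the lower bounds. In each of its three lemmas a seeker plays against hiders, each hider chooses a bit, and the hiders' common preference is the reverse of the seeker's.

The first game shows that few outcomes do not help under weak dominance, nor in the probabilistic approach.

**Lemma 4.** For every $n\ge1$ there is a game with two outcomes and $n+1$ agents in which every $BR^2$-equilibrium has width $n+1$. If each agent values its preferred outcome at $1$ and the other at $0$, then all agents randomise in every probabilistic Nash equilibrium.

*Proof.* There are $n$ hiders, and the seeker chooses a pair $(i,b)$. The outcome is *found* if hider $i$ plays $b$, and *missed* otherwise. The seeker prefers *found*.

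Let $\sigma$ be a $BR^2$-equilibrium in which some hider $i$ keeps only the bit $b$. Then $(i,b)$ weakly dominates every strategy of the seeker that misses in some context lying in $\sigma$. So all profiles lying in $\sigma$ yield *found*. Let $(j,b')$ be kept by the seeker. Hider $j$ keeps only $b'$, which is weakly dominated by the other bit, a contradiction. So all hiders keep both bits. If the seeker kept only $(i,b)$, then $b$ would be dominated for hider $i$.

In a probabilistic equilibrium with a pure hider, *found* has probability $1$. A hider who is named with positive probability then gains by changing its bit. So all hiders randomise. The seeker randomises too, since otherwise the named hider would have a unique best response. ∎

The same game has a $BR^3$-equilibrium of width $2$. The seeker keeps $(1,0)$ and $(1,1)$, hider $1$ keeps both bits, and the other hiders keep one bit each.

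The probabilistic approach is not rescued by approximation. Recall that in an $\varepsilon$-Nash equilibrium no agent can gain more than $\varepsilon$ by deviating.

**Lemma 5.** For every $n\geq 1$ there is a game with two outcomes, payoffs in $\{0,1\}$ and $2n+1$ agents, such that more than $n$ agents randomise in every $\varepsilon$-Nash equilibrium with $\varepsilon<1/5$.

*Proof.* There are $2n$ hiders. The seeker names $n$ of them and guesses their bits. The outcome is *found* if all guesses are right, and *missed* otherwise. If $n$ hiders are pure, the seeker can secure *found*, so *found* has probability at least $1-\varepsilon$. For some hider $j$, the event that $j$ is named and the outcome is *found* then has probability at least $(1-\varepsilon)/2$. By playing the opposite of the bit that it draws, $j$ gains at least $(1-\varepsilon)/2-\varepsilon>\varepsilon$. ∎

For $BR^3$ and $BR^4$, each additional outcome can force one more agent to be non deterministic.

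**Lemma 6.** For every $k\geq2$ there is a game with $k$ outcomes in which every $BR^4$-equilibrium, and hence every $BR^3$-equilibrium, has width $k$.

*Proof.* There are $k-1$ hiders, and the seeker guesses all their bits. The outcome is the number of right guesses, and the seeker prefers larger numbers. Suppose that hider $i$ keeps only $b$. A strategy of the seeker that is wrong about $i$ is strictly dominated by its corrected version. So all the seeker's kept strategies are right about $i$, and then $b$ is strictly dominated for $i$. Hence all hiders keep both bits. If the seeker kept a single strategy, one bit of hider $1$ would be strictly dominated. ∎

The number of kept strategies, as opposed to the width, cannot be bounded in terms of $k$. Let two agents choose $x$ and $y$ in $\mathbb Z/n\mathbb Z$, with $n\ge3$. The first wins if $y=x$, the second wins if $y=x+1$, and otherwise there is a draw. The only $BR^3$-equilibrium keeps all strategies.

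## 4 Two Outcome-Counting Results

This section shows that at most $k-1$ agents can be unhappy among those who keep all their best responses. It also shows that the deterministic agents can be made happy at the price of $k-1$ exceptions.

For any set $Z$ of strategies, let $J(Z)$ be the set of best responses to contexts lying in $Z$. Its elements are said to be *justified* by $Z$. The operator $J$ is monotone, and it coincides with $BR^3$ on nd profiles. Agent $a$ is *happy* in $\sigma$ if $\sigma_a\subseteq J(\sigma)$. For a set $T$ of agents, let $S[T]=\bigcup_{a\in T}S_a$.

**Definition 7 (Closure).** An nd profile $\sigma$ is $T$-closed if $J(\sigma)\cap S[T]\subseteq\sigma$. The least $T$-closed nd profile that includes $\sigma$ is written $\mathrm{cl}_T(\sigma)$.

The closure is obtained by repeatedly adding best responses of agents in $T$. It is monotone in $T$ and in $\sigma$. Every added strategy belongs to $S[T]$ and is justified by the closure.

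The usual iterated elimination applies to a part of the agents when some strategies are taken for granted.

**Lemma 8.** Let $W$ be a set of agents, and let $Y$ be a set of strategies that meets $S_a$ for all $a\notin W$. There is a greatest set $R\subseteq S[W]$ such that $R\subseteq J(R\cup Y)$. This set, written $R(W,Y)$, meets $S_a$ for all $a\in W$, and it is monotone in $W$ and in $Y$.

*Proof.* Let $R_0=S[W]$ and $R_{i+1}=J(R_i\cup Y)\cap S[W]$. The sequence decreases because $J$ is monotone. By induction, each $R_i$ meets $S_a$ for all $a\in W$, since every context has a best response. Also by induction, each $R_i$ includes every set with the required property. So the limit of the sequence is the greatest such set. Finally, the property is preserved when $W$ and $Y$ grow. ∎

The next two proofs use the following consequence of finiteness and transitivity. If $s\in S_a$ is not a best response to $c$, then $P(c;s)\lhd_aP(c;s')$ for some best response $s'$ to $c$.

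**Lemma 9.** In a $T$-closed nd profile, at most $k-1$ agents of $T$ are unhappy.

*Proof.* Let $a_1,\dots,a_m\in T$ be distinct and unhappy in the $T$-closed $\sigma$. Choose $s_j\in\sigma_{a_j}\setminus J(\sigma)$. Let $Q_j$ be the set of profiles lying in $\sigma$ in which $a_i$ plays $s_i$ for all $i\le j$. Then
$$P(Q_0)\supseteq P(Q_1)\supseteq\dots\supseteq P(Q_m)\neq\emptyset .$$
For $j\geq1$, take $c;s_j\in Q_j$ whose outcome is $\lhd_{a_j}$-maximal in $P(Q_j)$. Since $s_j\notin J(\sigma)$, some best response $s'$ to $c$ yields a better outcome, which is therefore outside $P(Q_j)$. By closedness $s'\in\sigma$, so $c;s'\in Q_{j-1}$. All the inclusions are thus strict, and $m\leq k-1$. ∎

A similar count takes care of the deterministic agents.

**Lemma 10.** Let $\sigma$ be an nd profile, and let $V$ be a set of agents such that $|\sigma_a|=1$ for all $a\notin V$. There is a set $U$ of at most $k-1$ agents, disjoint from $V$, such that all agents outside $V\cup U$ are happy in $\mathrm{cl}_{V\cup U}(\sigma)$.

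*Proof.* Start with $U=\emptyset$. Suppose that some $a\notin V\cup U$ is unhappy in $\tau=\mathrm{cl}_{V\cup U}(\sigma)$. Its only strategy in $\tau$ is then unjustified. Among the profiles lying in $\tau$, take one with a $\lhd_a$-maximal outcome. A best response of $a$ improves on it, and so yields an outcome that no profile lying in $\tau$ yields. Adding $a$ to $U$ therefore increases the number of outcomes of the closure. This can happen at most $k-1$ times. ∎

These lemmas give a narrow nd profile with at most $k-1$ unhappy agents. The difficulty lies in these last agents. Removing their unjustified strategies may destroy the justifications of arbitrarily many others.

## 5 A Sampling Result

This section concerns a finite product probability space $\Omega=\prod_{a\in\mathcal A}\Omega_a$. Some values are costly, and each costly value that is used requires a witness, which may itself use costly values. The section shows that all requirements can be met at the cost of a constant number of random points.

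The first lemma is proved by Talagrand's method of induction on coordinates [16]. It is also related to the bounds on families of words that pairwise agree in many positions [10].

**Lemma 11.** Let $B\subseteq\{1,2,3\}^n$ have density $\beta>0$, and let
$$d_B(w)=\min_{v\in B}|\{i: v_i=w_i\}|.$$
If $w$ is uniform in $\{1,2,3\}^n$, then $\mathbb E\,2^{d_B(w)}\le1/\beta$.

*Proof.* The case $n=0$ is clear. For $n\geq1$, split $B$ according to the last letter into $B_1,B_2,B_3\subseteq\{1,2,3\}^{n-1}$. By symmetry, assume that their densities satisfy $\beta_1\ge\beta_2\ge\beta_3$. Let $t=\beta_2/\beta_1$, so that $\beta\le\beta_1(1+2t)/3$.

Let $w'$ be $w$ without its last letter. If this letter is $2$ or $3$, then $d_B(w)\le d_{B_1}(w')$. If it is $1$, then $d_B(w)\le1+d_{B_1}(w')$, and also $d_B(w)\le d_{B_2}(w')$ when $B_2\neq\emptyset$. With the convention $1/0=\infty$, the induction hypothesis gives
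$$\beta\,\mathbb E\,2^{d_B(w)}\le\tfrac19(1+2t)\bigl(2+\min(2,1/t)\bigr).$$
For $t\le1/2$ this is at most $8/9$. On $[1/2,1]$ it equals $(4+4t+1/t)/9$, which is convex and takes the values $8/9$ and $1$ at the endpoints. ∎

The following notion adapts the minimum fragments of Park and Pham [14].

**Definition 12 (Fragment).** Let $E\subseteq\Omega$, $x\in E$ and $x',x''\in\Omega$. A fragment of $x$ for $E$ over $x',x''$ is a set $F\subseteq\mathcal A$ of least size such that some $y\in E$ satisfies $y_a=x_a$ for $a\in F$, and $y_a\in\{x'_a,x''_a\}$ for $a\notin F$.

Once two random points are available, a third one needs to contribute only a few coordinates.

**Lemma 13.** Let $X,X',X''$ be independent random points of $\Omega$, and let $E\subseteq\Omega$. When $X\in E$, let $F$ be a fragment of $X$ for $E$ over $X',X''$. Then $\mathbb E\bigl[|F|^2\,\mathbf 1_{X\in E}\bigr]\le 9/2$.

*Proof.* Generate the three points as follows. For each $a$, draw three independent values $\xi_a^1,\xi_a^2,\xi_a^3$, and deal them to $X,X',X''$ in uniformly random order. Let $w_a$ be the index dealt to $X$. Condition on $\xi$, and let $B$ be the set of words $v$ such that $(\xi_a^{v_a})_a\in E$. Then $w$ is uniform, $X\in E$ is equivalent to $w\in B$, and in this case $|F|\le d_B(w)$.

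An empty $B$ contributes nothing, so let $B$ have density $\beta>0$. Every integer $d\ge0$ satisfies $d^2\le\frac92\,2^{d/2}$, with equality at $d=6$. By the Cauchy–Schwarz inequality and Lemma 11,
$$\mathbb E\bigl[d_B(w)^2\,\mathbf 1_{w\in B}\bigr]\le\tfrac92\bigl(\beta\,\mathbb E\,2^{d_B(w)}\bigr)^{1/2}\le\tfrac92 .$$
Averaging over $\xi$ gives the claim. ∎

The sampling result follows. The sets $\Omega_a$ are taken pairwise disjoint, and the costly values are called *active*.

**Lemma 14.** Let some elements of $\bigcup_a\Omega_a$ be declared active, so that a random point has at most $\kappa$ active components on average, where $\kappa>0$. Assume that each active $\omega\in\Omega_a$ comes with an event $E_\omega$ that has probability at least $1/4$ and does not depend on coordinate $a$. Let $r$ further events of probability at least $1/4$ be given.

Then there is a set $C$ of at most $443(2\kappa+r)$ active values with the following property. Each of the $r$ given events, and each $E_\omega$ with $\omega\in C$, contains a point all of whose active components belong to $C$.

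*Proof.* Let $K=2\kappa+r$, and draw independent points $X',X'',X^1,X^2,\dots$ For an event $E$ of probability at least $1/4$, let $t(E)$ be the first $j$ such that $X^j\in E$. It is almost surely finite. Let $F(E)$ be a fragment of $X^{t(E)}$ for $E$ over $X',X''$, with ties broken by a fixed order. The points $X^1,\dots,X^{j-1}$ are independent of $(X',X'',X^j)$, so Lemma 13 gives
$$\mathbb E\bigl[|F(E)|^2\,\mathbf 1_{t(E)=j}\bigr]\le c_j,\qquad\text{where } c_j=\tfrac92\bigl(\tfrac34\bigr)^{j-1}.\tag{1}$$

*Requests.* The requests of level $0$ are the $r$ given events and the positions of $X'$ and $X''$ that hold active values. For $i\ge1$, the requests of level $i$ are the positions of $X^i$ that hold active values. Each request $p$ has an event $E_p$, which is the given event itself, or $E_\omega$ if the position holds $\omega$. Each level has at most $K$ requests on average.

For a fixed active $\omega\in\Omega_a$, the variables $t(E_\omega)$ and $|F(E_\omega)|$ depend only on the coordinates other than $a$ of the drawn points. They are thus independent of the event that a specified drawn point holds $\omega$ at coordinate $a$. Summing (1) yields, for all $i\ge0$ and $j\geq1$,
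$$\mathbb E\sum_{p\text{ of level }i}|F(E_p)|^2\,\mathbf 1_{t(E_p)=j}\le Kc_j.\tag{2}$$

*Selection.* At stage $0$, select the requests of level $0$. To pass from a stage to the next, keep the selected requests. In addition, for each selected $p$, select the active positions of $X^{t(E_p)}$ whose coordinates are in $F(E_p)$.

Let $n_i^\ell$ be the expected number of requests of level $i$ that are selected at stage $\ell$. Note that $n_i^\ell\le K$, and let
$$h_\ell=\sum_{i\ge0}\sqrt{n_i^\ell/K}.$$
For $j\ge1$, the Cauchy–Schwarz inequality and (2) give
$$n_j^{\ell+1}\le\sum_{i\geq0}\mathbb E\sum_{p\text{ of level }i}\mathbf 1_{p\text{ selected at stage }\ell}\;|F(E_p)|\,\mathbf 1_{t(E_p)=j}\le\sum_{i\ge0}\sqrt{n_i^\ell Kc_j}=Kh_\ell\sqrt{c_j}.$$
This step needs no independence between being selected and having a large fragment. Moreover,
$$\sum_{j\ge1}c_j^{1/4}=\frac{(9/2)^{1/4}}{1-(3/4)^{1/4}}<21,$$
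so $h_{\ell+1}\le1+21\sqrt{h_\ell}$. Since $h_0\le1$ and $1+21\sqrt{443}<443$, all the $h_\ell$ are at most $443$. As $n_i^\ell/K\le1$, it follows that $\sum_in_i^\ell\le443K$.

By monotone convergence, at most $443K$ requests are ever selected on average. Fix a realisation in which all the $t(E)$ are finite and at most $443K$ requests are ever selected. Let $C$ be the set of values held by the selected positions. For each selected $p$, Definition 12 provides a point of $E_p$ whose components come from $X'$, from $X''$, or from $X^{t(E_p)}$ on $F(E_p)$. Its active components belong to $C$. ∎

A known special case may help the reader. In a loopless digraph on $n$ vertices with outdegrees at least $n/\kappa$, make each vertex active with probability $\min(1,\kappa/n)$. Require that some vertex be active, and let each active vertex require an active out-neighbour. The lemma yields a directed cycle of length $O(\kappa)$, which is a weak form of a theorem of Chvátal and Szemerédi [8]. For games, the requirements have to be arbitrary events.

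## 6 Narrow Equilibria for Abstract Strategic Games

Subsection 6.1 builds a random profile in which few agents hesitate on average. Subsection 6.2 turns it into an equilibrium of linear width. Subsection 6.3 makes a comparison with the greatest equilibrium, and derives an algorithm.

### 6.1 A Sparse Random Profile

Each agent draws a strategy together with a flag, which says whether it may add best responses. A strategy is scored by its chance of being justified in the resulting nd profile.

**Definition 15 (Justifying events).** Let $\Omega_a=S_a\times\{0,1\}$ and $\Omega=\prod_a\Omega_a$. The values $(s,1)$ are called active. For $x\in\Omega$, let $Z(x)$ be the set of strategies occurring in $x$, and let $T(x)$ be the set of agents whose value is active. For $s\in S_a$, let
$$E_s=\Bigl\{x\in\Omega:\ s\in J\Bigl(\mathrm{cl}_{T(x)\cup\{a\}}\bigl((Z(x)\setminus S_a)\cup\{s\}\bigr)\Bigr)\Bigr\}.$$

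The event $E_s$ does not depend on coordinate $a$.

Informally, an agent scans its strategies in a fixed order and settles on the first one with a good score. When this choice is not clear-cut, the agent becomes active and plays a strategy that is *unjustified* with probability at least $1/4$. Lemma 9 will then limit the number of active agents. Agents who have only bad scores rely on Lemma 8.

**Definition 16 (Allowed values).** Fix a total order $<$ on each $S_a$. Let $q$ map each strategy to a score in $[0,1]$. The margin of $s\in S_a$ is
$$m_q(s)=\min\Bigl(\{q(s)-\tfrac12\}\cup\{\tfrac12-q(s'):s'\in S_a,\ s'<s\}\Bigr).$$
Let
$$W_q=\{a:\ m_q(s)\le\tfrac18\text{ for all }s\in S_a\},\qquad Y_q=\{s:\ m_q(s)\ge\tfrac18\},\qquad R_q=R(W_q,Y_q).$$
The values allowed at $q$ are the following.

1. $(s,0)$, if $m_q(s)\ge1/4$.
2. $(s,1)$, if $1/4\le q(s)\le3/4$.
3. $(s,1)$, if $q(s)\le1/4$ and $s\in R_q$.

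At most one strategy of each agent has a positive margin. So $Y_q$ contains at most one strategy of each agent, and exactly one of each agent outside $W_q$. In particular, $R_q$ is well defined.

The next proof uses Kakutani's theorem [11]. It states that a correspondence from a non-empty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

**Lemma 17.** There is a product distribution $\pi$ on $\Omega$ such that the following holds for the scores $q(s)=\pi(E_s)$.

- Every value of positive probability is allowed at $q$.
- The expected number of active components is at most $4(k-1)$.
- $|W_q|\le4(k-1)$.

*Proof.* First, every agent $a$ has an allowed value at every $q$. Indeed, suppose that rule 2 provides none, so that all scores of $a$ are outside $[1/4,3/4]$. If some score exceeds $3/4$, the first strategy with such a score has margin above $1/4$, and rule 1 applies. Otherwise all scores are below $1/4$ and all margins are negative. Then $a\in W_q$, so $R_q$ meets $S_a$ by Lemma 8, and rule 3 applies.

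Second, the set of $q$ at which a given value is allowed is closed. For rules 1 and 2 this follows from continuity. For rule 3, let $q_n$ tend to $q$. For large $n$ one has $W_{q_n}\subseteq W_q$ and $Y_{q_n}\subseteq Y_q$, since these sets are defined by finitely many non-strict inequalities. So $R_{q_n}\subseteq R_q$ by Lemma 8.

Map each family $\pi=(\pi_a)_a$ of distributions on the $\Omega_a$ to the set of families supported on the values allowed at the scores $\pi(E_s)$. These scores are continuous in $\pi$. By the two observations above, Kakutani's theorem applies. A fixed point $\pi$ satisfies the first claim.

Draw $x$ according to $\pi$, and let $\sigma(x)=\mathrm{cl}_{T(x)}(Z(x))$. If $x_a=(s,1)$ and $x\notin E_s$, then $a$ belongs to $T(x)$ and is unhappy in $\sigma(x)$. The events $x_a=(s,1)$ and $x\notin E_s$ are independent. Also, every allowed active value has score at most $3/4$. Lemma 9 therefore gives
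$$k-1\ \ge\ \sum_a\sum_{s\in S_a}\pi_a(s,1)\,\bigl(1-q(s)\bigr)\ \ge\ \frac14\sum_a\sum_{s\in S_a}\pi_a(s,1).$$
This is the second claim. Rule 1 allows nothing to the agents of $W_q$, so they are active with probability $1$, and the third claim follows. ∎

### 6.2 Narrow Equilibrium Existence

The counting lemmas now leave at most $k-1$ strategies to be justified, and the sampling result justifies them.

**Theorem 18.** Every finite game with at most $k$ outcomes, whose preferences are strict partial orders, has an nd profile of width less than $4000k$ that is an equilibrium for $BR^1$, $BR^3$ and $BR^4$ simultaneously.

*Proof.* A $BR^3$-equilibrium is built first. If $k=1$ any pure profile will do, so let $k\geq2$. Take $\pi$ and $q$ from Lemma 17, and write $W,Y,R$ for $W_q,Y_q,R_q$.

*An nd profile with few unjustified strategies.* The set $R\cup Y$ is an nd profile in which the agents outside $W$ have a single strategy. Lemma 10 gives a set $U$ of at most $k-1$ agents such that all agents outside $W\cup U$ are happy in
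$$\tau=\mathrm{cl}_{W\cup U}(R\cup Y).$$
Let $Y_0=\tau\setminus J(\tau)$. The strategies of $R$ and those added by the closure are justified by $\tau$, so $Y_0\subseteq Y$. The elements of $Y_0$ thus have distinct owners, who are unhappy and hence belong to $W\cup U$. By Lemma 9, $|Y_0|\le k-1$. Moreover $\pi(E_s)\geq5/8$ for $s\in Y_0$, by definition of $Y$.

*Sampling.* Restrict each $\Omega_a$ to the support of $\pi_a$, and apply Lemma 14 with $\kappa=4(k-1)$. The event of an active value $(s,1)$ is $E_s$ if $q(s)\ge1/4$, and the whole space otherwise. The further events are the $E_s$ with $s\in Y_0$. This yields a set $C$ of at most $443\cdot9(k-1)$ allowed active values. Let $Z=\{s:(s,1)\in C\}$, let $T$ consist of $W$, $U$ and the owners of the strategies in $Z$, and let
$$\sigma=\mathrm{cl}_T(\tau\cup Z).$$
The agents outside $T$ have a single strategy in $\sigma$. So the width of $\sigma$ is at most
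$$|T|\le(4+1+3987)(k-1)<4000k.$$

*Every strategy of $\sigma$ is justified.* This holds for the strategies added by the last closure, and for those of $\tau\setminus Y_0$. If $s\in Z$ and $q(s)<1/4$, then $(s,1)$ is allowed by rule 3, so $s\in R\subseteq J(\sigma)$.

In the remaining cases, either $s\in Y_0$, or $s\in Z$ and $q(s)\ge1/4$. The owner $a$ of $s$ is then in $T$. By the choice of $C$, the event $E_s$ contains a point $x$ in the support of $\pi$ whose active components are in $C$. The strategies of its other components belong to $Y$, by rule 1. Hence
$$Z(x)\cup\{s\}\subseteq\sigma\qquad\text{and}\qquad T(x)\cup\{a\}\subseteq T.$$
Since $\sigma$ is $T$-closed, it includes the closure that appears in the definition of $E_s$. So $s\in J(\sigma)$. Thus $\sigma$ is a $BR^3$-equilibrium, and therefore a $BR^4$-equilibrium.

*Adding $BR^1$.* Delete, in a single round, all strategies that are weakly dominated in the whole game, and apply the above to the remaining game. Each deleted strategy is weakly dominated by a remaining one. So if some strategy improves on $s$ in a given context, a remaining strategy does too. Best responses in the remaining game are thus best responses in the original game, and the equilibrium obtained has all three properties. ∎

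Together with Lemmas 4 and 6, this proves the table of Subsection 1.1 and the claims about conjunctions.

### 6.3 Comparison and Computation

The procedure of [12], run with $BR^3$ from the full nd profile, returns the greatest $BR^3$-equilibrium $D=R(\mathcal A,\emptyset)$. When there are few outcomes and many agents, this equilibrium gives most agents no advice at all.

**Lemma 19.** At most $(k-1)k!$ agents have a strategy outside $D$.

*Proof.* Extend each preference to a total order on the outcomes. If the claim fails, there is a set $T$ of $k$ agents who have the same extension and who each own a strategy outside $D$. Consider a profile in which they play such strategies and the other agents play within $D$. As long as some agent of $T$ is not playing a best response, let it switch to a better strategy. Each switch raises the outcome in the common extension, so there are at most $k-1$ switches.

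Adding the strategies of the final profile to $D$ gives a $BR^3$-equilibrium, so the final profile lies in $D$. But some agent of $T$ has never switched, a contradiction. ∎

This weakness of the greatest equilibrium yields a second construction of narrow equilibria. Its bound on the width is much larger than that of Theorem 18, but it reads only a small part of the game.

**Theorem 20.** Let $m=(k-1)k!+1$ and $w=(k-1)m$. In a game with at most $k$ outcomes, $n$ agents and at most $p$ strategies per agent, a $BR^3$-equilibrium of width at most $w$ can be found from the preferences and at most $np^{w+1}$ values of $P$.

*Proof.* Fix a pure profile $x$. For a set $V$ of agents, let $x_{-V}=\{x_a:a\notin V\}$ and
$$G(V)=R(V,x_{-V})\cup x_{-V}.$$
This is the greatest $BR^3$-equilibrium of the game in which each agent $a\notin V$ is restricted to $x_a$.

Let $V_0=\emptyset$. For $j=1,\dots,m$, apply the procedure of Lemma 10 to $G(V_{j-1})$ and $V_{j-1}$. It gives a set $U_j$. Let $V_j=V_{j-1}\cup U_j$ and $\tau_j=\mathrm{cl}_{V_j}(G(V_{j-1}))$. By construction,
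$$\tau_j\setminus J(\tau_j)\subseteq\{x_a:a\in U_j\}.$$

The sets $U_j$ are pairwise disjoint. By Lemma 19, applied to the restricted game that defines $G(V_m)$, there is a $j$ such that $x_a\in G(V_m)$ for all $a\in U_j$. These $x_a$ are justified by $G(V_m)$, since their owners are in $V_m$. Conversely, a strategy of $G(V_m)$ that is not justified by $G(V_m)$ is some $x_a$ with $a\notin V_m$, and it is justified by $\tau_j$. So $\tau_j\cup G(V_m)$ is a $BR^3$-equilibrium, and its width is at most $|V_m|\le w$.

Every profile inspected by this construction agrees with $x$ outside $V_m$, except possibly for one agent. There are at most $np^{w+1}$ such profiles. ∎

## 7 Narrow Equilibria for Multi Strategic Games

This section transfers the upper bound to the games on graphs of [12], with the notion of equilibrium that is used there.

A finite multi strategic game has a finite local game at each of finitely many nodes. A local profile determines an outcome and a next node. A pure strategy chooses one local strategy per node, and an nd strategy chooses a non-empty set of them per node.

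Fix nd strategies for the opponents of an agent. Each pure strategy of the agent then induces, from each node, the sequence of the sets of outcomes that are possible at the successive steps. A sequence is worse than another if, at every step, all its outcomes are worse than all those of the other. A local strategy at node $v$ is a best response if it extends to a pure strategy whose sequence from $v$ is not worse than that of any other pure strategy. In an nd equilibrium, all kept local strategies are best responses.

**Corollary 21.** Consider a finite multi strategic game whose preferences are strict partial orders and whose local games each have at most $k$ outcomes. It has an nd equilibrium in which fewer than $4000k$ agents are non deterministic at each node.

*Proof.* Apply Theorem 18 to each local game, ignoring the next nodes. A local strategy kept at $v$ is a best response, in the local game, to some kept local context. So, for any pure strategy that extends it, the comparison with any other pure strategy already fails at the first step from $v$. ∎

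## 8 Conclusion

This paper measures the non determinism of an equilibrium by the number of agents who use it. In finite games with $k\geq2$ partially ordered outcomes, the worst case is of order $k$ for point best responses and for strict dominance. For weak dominance and for probabilistic Nash equilibria, it is unbounded already with two outcomes. The point best response version of the discrete approach thus offers a guarantee that the probabilistic approach lacks: all but $O(k)$ agents can be told exactly what to play.

Two questions remain open. The first is the exact worst-case width, which is only located here between $k$ and $4000k$. The second is whether width $O(k)$ can be reached, for fixed $k$ and $p$, with a number of evaluations linear in the number of agents, as the larger width of Theorem 20 can.
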